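\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}

\title{A Short Proof of EF1 Existence for Identical Trilean Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Envy-freeness up to one item (EF1) is a standard fairness requirement for indivisible items, but its existence for nonmonotone valuations is only partly understood. Bhaskar, Kumar, Pandit, and Rakshitha proved that EF1 allocations exist for any number of agents with identical trilean valuations, where every bundle is worth $0$, $a$, or $b$. Their proof treats two sign patterns separately, each with its own classification of bundles, allocation algorithm, and repair procedure.

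We prove their theorem in full by one short induction on the number of agents. The proof uses no earlier results, and applies to any common valuation that takes at most three real values, whatever their signs and whichever of them is the value of the empty set.
\end{abstract}

\section{Introduction}

When indivisible items are shared among several agents, some envy is often unavoidable. The usual remedy is to ask for \emph{envy-freeness up to one item} (EF1)~\cite{Budish,LMMS}: an agent may prefer someone else's bundle, provided that deleting a single item from one of the two bundles ends this preference. Such allocations always exist for monotone valuations. If an item can improve one bundle and spoil another, their existence is open in general.

Bhaskar, Kumar, Pandit, and Rakshitha~\cite{BKPR} approached this question by limiting the number of values a bundle can have. They call a valuation \emph{trilean} if its values lie in $\{0,a,b\}$ for some integers $a$ and $b$. Their main theorem is that identical trilean valuations admit an EF1 allocation for any number of agents. The proof first reduces to the ranges $\{-1,0,1\}$ and $\{0,1,2\}$. For each range, it sorts bundles into favourable, flexible, resolved, bad, and zero-valued classes, and determines which pairs of classes can violate EF1. It then allocates the classes in phases, calls an algorithm for Boolean valuations, and repairs the violations that remain.

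In this paper we give a much shorter proof of that theorem. After possibly negating the valuation, we give agent~$1$ a maximal set of least value together with one more item. We divide the remaining items among the other agents by induction. Agent~$1$ then takes items, one at a time, from any bundle towards which she violates EF1. The key observation is that such a bundle has the top value and keeps it after losing an item. Every other agent satisfies EF1 towards this bundle, so she is within one deletion of the top value herself, and the transfer cannot hurt her.

The individual moves all appear in~\cite{BKPR}: reversing the order of the values, adding an item to a maximal set of extreme value, and moving items out of a bundle whose value survives every deletion. Our contribution is the induction and the observation above, which shows that the repair needs to know nothing about the other bundles except that they are EF1. This removes the classification, the phases, the Boolean subroutines, and the split into two ranges. We do not revisit the other results of~\cite{BKPR}, such as those on separable single-peaked valuations.

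\section{Related Work}

EF1 allocations exist for monotone valuations~\cite{LMMS}, for additive goods and chores~\cite{ACIW}, and for doubly monotone valuations~\cite{BSV}. B\'erczi et al.~\cite{Berczi} proved existence for two agents with arbitrary valuations, and for normalised $\{0,1\}$ valuations. The normalised $\{0,-1\}$ case was settled for nonidentical agents in~\cite{BKPR}, and Shah and Verma~\cite{SV} combined these two Boolean results to drop normalisation.

Hosseini et al.~\cite{HPSY} study equitability up to one item, which coincides with EF1 for identical agents. Their combinatorial existence proof for nonnegative or nonpositive valuations covers normalised identical trilean valuations in which $a$ and $b$ have the same sign. It does not cover the range $\{-1,0,1\}$ with the empty set worth $0$.

For arbitrary identical valuations, topological methods give a weaker guarantee, in which an item may be deleted from \emph{each} of the two bundles. See Cookson et al.~\cite{CDDS}, who strengthen a result of Dupr\'e la Tour and Igarashi to balanced allocations. This guarantee does not imply EF1 for trilean valuations, since it accepts two singleton bundles worth $1$ and $-1$.

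Restoring EF1 by transfers when only one agent violates it was studied by Chandramouleeswaran, Nimbhorkar, and Rathi~\cite{CNR}, in particular for identical monotone valuations. Our inductive step solves a problem of this kind without monotonicity.

\section{Preliminaries}

\paragraph*{Problem instance}
There are $n \ge 1$ agents, numbered $1,\dots,n$, and a finite, possibly empty, set $M$ of items. The agents share one valuation $v : 2^M \to \mathbb{R}$. We call $v$ \emph{trilean} if it takes at most three distinct values. This includes every valuation with values in $\{0,a,b\}$. We do not assume that $v(\emptyset)=0$.

\paragraph*{Allocation}
An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $M$ into $n$ possibly empty bundles, where agent $i$ receives $A_i$. In particular, every item is assigned.

\paragraph*{Envy-freeness up to one item}
Agent $i$ \emph{envies} agent $j$ if $v(A_i)<v(A_j)$. She \emph{strongly envies} $j$ if, in addition,
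\[
v(A_i\setminus\{x\})<v(A_j\setminus\{x\}) \qquad \text{for every } x\in A_i\cup A_j .
\]
An allocation is \emph{EF1} if no agent strongly envies another. Replacing $v$ by $-v$ only exchanges the roles of $i$ and $j$ in these inequalities, so $v$ and $-v$ have the same EF1 allocations.

\section{EF1 Allocations for Identical Trilean Valuations}

The following theorem contains Theorem~4 of~\cite{BKPR} for the range $\{-1,0,1\}$, its counterpart for $\{0,1,2\}$, and their consequence for all ranges $\{0,a,b\}$.

\begin{theorem}\label{thm:main}
For every $n\ge 1$, every finite set $M$, and every common valuation $v:2^M\to\mathbb{R}$ that takes at most three values, there is an EF1 allocation of $M$ to $n$ agents.
\end{theorem}

We first rewrite the definition of strong envy. The term \emph{child} is from~\cite{BKPR}, and the notation $L$, $U$ follows~\cite{CDDS}. The Boolean form of Lemma~\ref{lem:violation} appears in~\cite[Proposition~1]{SV}.

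\begin{definition}
A \emph{child} of a set $S$ is a set $S\setminus\{x\}$ with $x\in S$. Let $L(S)$ and $U(S)$ be the least and the greatest value among $S$ and its children. Thus $L(S)\le v(S)\le U(S)$.
\end{definition}

\begin{lemma}\label{lem:violation}
Agent $i$ strongly envies agent $j$ if and only if $U(A_i)<v(A_j)$ and $v(A_i)<L(A_j)$.
\end{lemma}

\begin{proof}
The bundles are disjoint, so a deletion changes only one of them. The first inequality says that $i$ envies $j$ and still does after any deletion from $A_i$. The second says the same for deletions from $A_j$.
\end{proof}

Algorithm~\ref{alg:main} summarises the construction. Each call works with its own copy of $v$.

\begin{algorithm}[ht]
\caption{$\textsc{Divide}(n,M,v)$}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $n\ge 1$ agents with a common trilean valuation $v$ on the subsets of $M$.
\ENSURE An EF1 allocation of $M$.
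\STATE If $n=1$ or $v(M)=v(\emptyset)$, \textbf{return} $(M,\emptyset,\dots,\emptyset)$.
\STATE If $v(M)<v(\emptyset)$, replace $v$ by $-v$.
\STATE Let $Z$ be inclusion-wise maximal among the subsets of $M$ of least value.
\STATE Pick $x\in M\setminus Z$ and set $A_1=Z\cup\{x\}$.
\STATE $(A_2,\dots,A_n)=\textsc{Divide}(n-1,\,M\setminus A_1,\,v)$.
\WHILE{agent $1$ strongly envies some agent $j$}
  \STATE Move any one item from $A_j$ to $A_1$.
\ENDWHILE
\RETURN $(A_1,\dots,A_n)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $n$. If $n=1$ or $v(M)=v(\emptyset)$, giving every item to agent~$1$ creates no envy. Otherwise, negating $v$ if necessary, assume that $v(\emptyset)<v(M)$. Let $\vmin$ and $\vmax$ be the least and the greatest value of a subset of $M$.

Choose an inclusion-wise maximal set $Z$ of value $\vmin$. Since $v(M)>\vmin$, there is an item $x\in M\setminus Z$. Put $A_1=Z\cup\{x\}$. The restriction of $v$ to the subsets of $M\setminus A_1$ is trilean, so by induction $M\setminus A_1$ has an EF1 allocation $(A_2,\dots,A_n)$. As $L(A_1)=\vmin$, nobody strongly envies agent~$1$, by Lemma~\ref{lem:violation}. Hence
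\begin{equation}\label{eq:invariant}
A_1\supsetneq Z, \text{ and none of the agents } 2,\dots,n \text{ strongly envies anyone.}
\end{equation}

Suppose that an allocation satisfies~\eqref{eq:invariant} and that agent~$1$ strongly envies some agent~$j$. The maximality of $Z$ and Lemma~\ref{lem:violation} give
\begin{equation}\label{eq:three}
\vmin<v(A_1)<L(A_j).
\end{equation}
Since $v$ takes at most three values, $L(A_j)=\vmax$. That is, $A_j$ and all its children have value $\vmax$. It follows that
\begin{equation}\label{eq:top}
U(A_i)=\vmax \qquad\text{for every } i\ge 2,
\end{equation}
because an agent $i$ with $U(A_i)<\vmax$ would strongly envy $j$, by Lemma~\ref{lem:violation}.

The bundle $A_j$ is nonempty, since $v(\emptyset)<\vmax$. Move any item from $A_j$ to $A_1$. Agent~$j$ still has value $\vmax$, and only $A_1$ and $A_j$ have changed, so~\eqref{eq:top} remains true. By Lemma~\ref{lem:violation}, an agent $i$ with $U(A_i)=\vmax$ strongly envies nobody. Thus the new allocation again satisfies~\eqref{eq:invariant}.

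Each transfer enlarges $A_1$, so after at most $|M|$ transfers agent~$1$ strongly envies nobody. By~\eqref{eq:invariant}, the allocation is then EF1.
\end{proof}

Finding $Z$ by exhaustive search takes exponentially many value queries. Like the proof in~\cite{BKPR}, ours is therefore constructive but gives no polynomial bound on the running time.

\section{Conclusion}

For identical trilean valuations, EF1 allocations can be built one agent at a time, with the theorem itself as the induction hypothesis. The bound on the number of values is used in exactly one inference, from~\eqref{eq:three} to $L(A_j)=\vmax$. With four or more values, agent~$1$ may strongly envy a bundle that falls below the top value when it loses an item, and our argument no longer protects the other agents. Handling such bundles is what an extension of this proof would require. The proof also leaves open two questions raised in~\cite{BKPR}: whether nonidentical trilean valuations always admit EF1 allocations, and whether exponentially many queries can be avoided in the identical case.

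\end{document}
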